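# Quantized Training with a Convex Objective: How Many Bits Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-Agnostic Sparsified Training (MAST) averages a loss over randomly sketched models, and this average is convex whenever the loss is. We ask how many outputs a quantizer needs in order to have the same property. An unbiased quantizer of the unit ball in $\mathbb R^d$ with variance $\omega$ ordinarily needs about $\omega^{-d/2}$ codewords. We prove that if it must also preserve convexity, the minimum is of order $\omega^{-(d-1/2)}$ in every dimension $d\ge6$. The optimum is attained by adding norm-dependent noise and rounding with a finite table of dithers. In high dimension and at small variance, the optimal bit-width is asymptotically $\log_2(\sqrt d/\omega)$ per coordinate, compared with $\frac12\log_2(1/\omega)$ without convexity. Convexity therefore doubles the cost of precision and forces the bit-width to grow with the model size. The lower bounds apply to arbitrary codebooks and use only smooth, strongly convex losses.

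## 1 Introduction

A model that will be used in compressed form can be trained on an objective that includes the compression. MAST (Demidovich et al., 2025; Shulgin, 2026, Chapter 3) does this for a random matrix $\mathbf S$ with $\mathbb E[\mathbf S]=\mathbf I$ and a reference point $v$:

$$
f_{\mathcal D}(x)=\mathbb E\,[f(v+\mathbf S(x-v))].
$$

Every realization of the sketch is affine in $x$, so a convex loss gives a convex objective. The convex convergence theory of MAST starts from this fact.

Shulgin (2026, Section 8.1) suggests extending this viewpoint to low-precision training and asks which properties the resulting objective would inherit. For a randomized quantizer $\mathcal C$, the natural objective is

$$
f_{\mathcal C}(x)=\mathbb E\,[f(\mathcal C(x))]. \tag{1}
$$

Stochastic rounding can make (1) nonconvex even for a convex quadratic, however fine the grid (Example 1). But neither the codebook nor the rounding rule has to be the standard one. This leads to our question:

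> *How many bits does an unbiased quantizer need if, like a sketch, it must turn every convex loss into a convex objective?*

### 1.1 Contributions

- **Optimal codebook size.** For every $d\ge6$, we determine the smallest codebook up to a factor depending only on $d$ (Theorem 1).
- **Optimal bit-width in high dimension.** We determine the leading term of the number of bits per coordinate, including its dependence on $d$ (Theorem 2).
- **An obstruction for all codebooks.** We show that convexity forces a typical codeword to have nearby codewords in almost every direction (Lemma 1). This yields both lower bounds.

| Requirement on the quantizer | Codewords, fixed $d\ge6$ | Bits per coordinate, $d\to\infty$ and $\omega\to0$ |
|---|---|---|
| Unbiased, variance at most $\omega$ | $\Theta(\omega^{-d/2})$ | $\frac12\log_2(1/\omega)+O(1)$ |
| Also convexity preserving (**this paper**) | $\Theta(\omega^{-(d-1/2)})$ | $(1+o(1))\log_2(\sqrt d/\omega)$ |

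### 1.2 Related work

**Compression and quantized objectives.** Safaryan et al. (2022) study the trade-off between bits and variance without a convexity requirement. Kwun et al. (2025) use (1) with randomized rounding to make a quantized loss continuous while keeping its global minima. Their objective need not be convex. Subtractive dithering (Schuchman, 1964) makes the rounding error independent of the input. It therefore preserves convexity, but has a continuum of outputs.

**Convex order.** A Markov kernel preserves convexity exactly when it preserves the convex order of probability measures. Dual quantization has this property in dimension one (Pagès and Wilbertz, 2012) and loses it in dimension two (Alfonsi et al., 2020). Jourdain and Pagès (2022) and Massa and Siorpaes (2022) discretize given measures while keeping them ordered. Their constructions depend on the measures, whereas we need one kernel for all of them.

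**Shape-preserving approximation.** Multivariate Bernstein operators generally fail to preserve convexity (Sauer, 1991), and fixed mesh directions obstruct convex finite-element approximation (Choné and Le Meur, 2001). These results concern particular schemes. For $d\ge2$, we know of no published lower bound for arbitrary convexity-preserving quantizers beyond the covering bound in Section 2.

## 2 Formalism and setup

We write $B(x,r)$ for a closed Euclidean ball, $B_r=B(0,r)$, and $|\cdot|$ for cardinality or volume. The second derivative along a unit vector $e$ is $\partial_e^2$.

**Definition 1 (Quantizer).** A *quantizer with variance $\omega$* is a Markov kernel $\mathcal C$ from $B_1$ to a finite codebook $\mathcal Z\subset\mathbb R^d$ such that

$$
\mathbb E[\mathcal C(x)]=x,\qquad \mathbb E\|\mathcal C(x)-x\|^2\le\omega\qquad\text{for all }x\in B_1 .
$$

Any other ball, such as one centered at the MAST reference point, reduces to this case by translation and scaling. The codebook contains every model that can be produced, so no shared randomness is available for free. Storing an output takes $\frac1d\log_2|\mathcal Z|$ bits per coordinate.

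**Definition 2 (Convexity preservation).** A quantizer *preserves convexity* if $f_{\mathcal C}$ is convex on $B_1$ for every convex $f:\mathbb R^d\to\mathbb R$. We denote by $N(d,\omega)$ the smallest codebook size of such a quantizer with variance $\omega$.

*Stochastic rounding* to a grid of spacing $h$ moves each coordinate, independently and without bias, to one of its two neighboring levels. Its variance is at most $dh^2/4$.

**Example 1.** Let $f(x)=(x_1-x_2)^2$, and let $\mathcal C$ be stochastic rounding to $h\mathbb Z^2$. On $[0,h]^2$,

$$
f_{\mathcal C}(x)=h(x_1+x_2)-2x_1x_2 .
$$

The Hessian has the eigenvalue $-2$ for every $h$.

Without the convexity requirement, the smallest codebook size lies between $\omega^{-d/2}$ and $(72/\omega)^{d/2}$ for $\omega\le1$. The lower bound holds because the balls of radius $\sqrt\omega$ around the codewords cover $B_1$. The upper bound follows from stochastic rounding with $h=2\sqrt{\omega/d}$ and the estimate $|B_1|\le(18/d)^{d/2}$.

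## 3 Main results

### 3.1 Fixed dimension

**Theorem 1 (Codebook size).** *There are an absolute constant $c>0$ and constants $K_d$ such that, for all $0<\omega\le1$,*

$$
N(d,\omega)\ge(c/\omega)^{d-1/2}\quad\text{if }d\ge2,
\qquad
N(d,\omega)\le K_d\,\omega^{-(d-1/2)}\quad\text{if }d\ge6 .
$$

The exponent has two sources. Accuracy alone requires about $\omega^{-d/2}$ cells of diameter $\sqrt\omega$. Convexity then requires each cell to resolve directions to an angle of about $\sqrt\omega$, which takes $\omega^{-(d-1)/2}$ codewords per cell.

### 3.2 High dimension

The constant $K_d$ hides the dependence on the model size. The next result determines it.

**Theorem 2 (Bit-width).** *There is an absolute constant $K$ such that, for all $d\ge2$ and $0<\omega\le1$,*

$$
\frac1d\log_2N(d,\omega)\le\log_2\frac{\sqrt d}{\omega}+K .
$$

*For every $\varepsilon>0$ there is $\omega_\varepsilon>0$, independent of $d$, such that for all $d\ge2$ and $0<\omega\le\omega_\varepsilon$,*

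$$
\frac1d\log_2N(d,\omega)\ge(1-\varepsilon)\Bigl(1-\frac1d\Bigr)\log_2\frac{\sqrt d}{\omega}.
$$

At a fixed small variance, ordinary quantization needs a constant number of bits per coordinate. Convexity-preserving quantization needs $\Theta(\log d)$, whether the format is fixed point, floating point or an unstructured vector code.

**Remark 1.** Both lower bounds need $f_{\mathcal C}$ to be convex only for $\mu$-strongly convex, $L$-smooth losses with $L/\mu\le1+1/\omega$. This condition number does not grow with the dimension.

### 3.3 The method

Both upper bounds come from one scheme.

> **Algorithm 1: Rounding with norm-dependent noise and a dither table**
>
> **Parameters:** a centered noise vector $Z$, a scale function $\sigma$, a spacing $h$, and dithers $U_1,\dots,U_m\in[0,1)^d$.
>
> 1. Form $Y=x+\sigma(x)Z$.
> 2. Draw $j$ uniformly from $\{1,\dots,m\}$.
> 3. Stochastically round $Y$ to the grid $h(\mathbb Z^d+U_j)$.

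It is known that Step 1 preserves convexity when $\sigma$ is positive and convex; see, for example, Jourdain and Pagès (2022). We take $\sigma$ strictly convex, so that Step 1 creates a surplus of curvature. We then show that this surplus covers the curvature lost in rounding, for all convex losses simultaneously.

Theorem 1 uses a coarse grid, $h\asymp\sqrt\omega$, with $m\asymp\omega^{-(d-1)/2}$ dithers. Replacing continuous randomness by a sampled table is in the spirit of Newman (1991). Theorem 2 uses Gaussian noise and one grid of spacing $\omega/(16d)$.

Algorithm 1 has an unbounded range. Lemma 3 makes the range finite while keeping unbiasedness and convexity exact. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

## 4 Conclusions and future work

The convexity of the MAST objective extends to finite formats, at a cost that we have determined in fixed dimension $d\ge6$ and, to leading order, in high dimension.

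For $2\le d\le5$, our theorems place $N(d,\omega)$ between the orders $\omega^{-(d-1/2)}$ and $\omega^{-d}$, and we have not determined the exact order. Our dither table is obtained by a probabilistic argument, so an explicit construction would be useful. It also remains to be seen how much cheaper convexity is for structured losses, such as generalized linear models.

## Appendix A: Proofs of the lower bounds

Throughout this appendix, $d\ge2$, $0<\omega\le1$, and $\mathcal C$ is a quantizer with variance $\omega$ that satisfies the condition of Remark 1. For a center $x_0\in B_{1/3}$, let $X$ have the density

$$
p(x)=\frac{d+2}{2|B_{1/3}|}\bigl(1-9\|x-x_0\|^2\bigr)_+ . \tag{2}
$$

### A.1 Codewords in almost every direction

We test convexity on losses that are almost flat in one direction. Flat directions also underlie the local convexity-preservation criterion of Janson and Tysk (2004).

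**Lemma 1.** *The center $x_0$ can be chosen so that the following holds. Let $0<\rho\le s\le1/3$, and let $u$ be uniform on the sphere of radius $s$, independently of $X$. For every $\mathcal B\subseteq\mathcal Z$,*

$$
\Pr(\mathcal C(X)\in\mathcal B)\le
\Pr\bigl(\exists z\in\mathcal B,\ t\in[\tfrac12,\tfrac32]:\ \|\mathcal C(X+u)-z-tu\|<\rho\bigr)
+\frac{32\omega}{ds^2}+\frac{540\,\omega s^2}{\rho^2}.
$$

*Proof.* Write $\delta_ug(x)=\frac12g(x+u)+\frac12g(x-u)-g(x)$. Define the total and directional variances

$$
V(x)=\mathbb E\|\mathcal C(x)-x\|^2,\qquad V_u(x)=s^{-2}\,\mathbb E\langle\mathcal C(x)-x,u\rangle^2,
$$

and extend both by zero outside $B_1$. The average of $V_u(x)$ over $u$ is $V(x)/d\le\omega/d$.

**Step 1) Choose the center.** The expectation $\mathbb EV(X)$ is a continuous function of $x_0$ with values in $[0,\omega]$. Let $x_0$ maximize $\mathbb EV(X)-9\omega\|x_0\|^2$ over $B_{2/3}$. Comparison with the origin gives $\|x_0\|\le1/3$. Hence $X\pm u\in B_1$, and comparison with $x_0\pm u$ gives

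$$
\mathbb E\,\delta_uV(X)\le9\omega s^2 . \tag{3}
$$

By (2), $\delta_up\ge-\frac{9(d+2)s^2}{2|B_{1/3}|}$ on $B(x_0,1/3)$, and $\delta_up\ge0$ elsewhere. Since $V_u\ge0$,

$$
\mathbb E\,\delta_uV_u(X)=\mathbb E\int V_u\,\delta_up\ \ge\ -\frac{9(d+2)}{2d}\,\omega s^2\ \ge\ -9\omega s^2 . \tag{4}
$$

**Step 2) Build a test loss.** Fix $x\in B_{2/3}$ and $u$, and let $P$ be the orthogonal projection onto $u^\perp$. For a finite, possibly empty set $A\subset u^\perp$, define on $u^\perp$

$$
D(w)=\min\{\operatorname{dist}(w,A),\rho\},\qquad
\psi(w)=\sup_{w'\in u^\perp}\bigl\{\tfrac12D(w')^2-\|w'-w\|^2\bigr\}.
$$

This is a regularization in the sense of Lasry and Lions (1986). We have $0\le\psi\le\rho^2/2$. Moreover, $\psi=0$ on $A$, and $\psi=\rho^2/2$ at distance at least $\rho$ from $A$.

The function $k=\frac12\|\cdot\|^2-\frac12D^2$ is convex, being the maximum of $\frac12(\|\cdot\|^2-\rho^2)$ and finitely many affine functions. Completing the square gives

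$$
\|w\|^2-\psi(w)=\inf_{w'}\bigl\{k(w')+\tfrac12\|2w-w'\|^2\bigr\}.
$$

The right side is the Moreau envelope of $k$ at $2w$, so it is convex and $4$-smooth in $w$. Consequently,

$$
f(y)=\|Py\|^2-\psi(Py)+2\omega\|y\|^2
$$

is $4\omega$-strongly convex and $(4+4\omega)$-smooth. By assumption, $\delta_uf_{\mathcal C}(x)\ge0$. Using unbiasedness and $Pu=0$, this inequality becomes

$$
\delta_u\bigl[\mathbb E\psi(P\mathcal C(\cdot))\bigr](x)\le
\Gamma(x,u):=(1+2\omega)\delta_uV(x)+2\omega s^2-\delta_uV_u(x). \tag{5}
$$

For $A=\emptyset$ the function $\psi$ is constant, so $\Gamma\ge0$. Together with (3) and (4), this gives

$$
\mathbb E\,\delta_uV_u(X)\le29\omega s^2,\qquad \mathbb E\,\Gamma(X,u)\le38\omega s^2 . \tag{6}
$$

**Step 3) Locate the outputs along $u$.** Call the output at $x'$ *accurate* if $|\langle\mathcal C(x')-x',u\rangle|\le s^2/4$. The symmetry of $u$ and (6) give $\mathbb EV_u(X+u)\le\omega/d+29\omega s^2$. By Chebyshev's inequality,

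$$
\Pr(\mathcal C(X)\text{ is inaccurate})+\Pr(\mathcal C(X+u)\text{ is inaccurate})
\le\frac{32\omega}{ds^2}+464\,\omega . \tag{7}
$$

**Step 4) Combine the estimates.** Take

$$
A=\{Pz:\ z\in\mathcal B,\ |\langle z-x,u\rangle|\le s^2/4\}.
$$

This set is unchanged when $u$ is replaced by $-u$. Averaging (5) over $(X,u)$ and using the listed values of $\psi$, we obtain

$$
\Pr(P\mathcal C(X)\in A)\le\Pr\bigl(\operatorname{dist}(P\mathcal C(X+u),A)<\rho\bigr)+76\,\omega s^2/\rho^2 .
$$

If $\mathcal C(X)$ is accurate and belongs to $\mathcal B$, the event on the left occurs. If $\mathcal C(X+u)$ is accurate and the event on the right occurs, then $\mathcal C(X+u)-z=tu+w$ for some $z\in\mathcal B$, $t\in[\frac12,\frac32]$ and $\|w\|<\rho$. Adding (7) and using $\rho\le s$ proves the lemma. ∎

### A.2 Growth of the output distribution

Let $\nu$ be the law of $\mathcal C(X)$, with the center from Lemma 1.

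**Lemma 2.** *For $0<r\le1$, $0<\theta\le1/10$ and $0<\tau\le1$, put $\beta=(240\theta/\tau)^{d-1}$. Then*

$$
\nu\bigl\{z\in\mathcal Z:\ \nu(B(z,\theta r))>\beta\,\nu(B(z,r))\bigr\}
\le\tau+\frac{800\,\omega}{dr^2}+\frac{22\,\omega}{\theta^2}.
$$

*Proof.* Call this set $\mathcal B$ and apply Lemma 1 with $s=r/5$ and $\rho=\theta r\le s/2$. It suffices to show that the probability on the right side of Lemma 1 is at most $\tau$.

Fix an output $y$. Only codewords in $B(y,2s)$ can satisfy $\|y-z-tu\|<\rho$. Choose a maximal set $z_1,\dots,z_n$ in $\mathcal B\cap B(y,2s)$ with pairwise distances greater than $2\rho$. The balls $B(z_i,\rho)$ are disjoint, and their union $W$ lies in every $B(z_i,r)$. Each of them therefore has mass greater than $\beta\nu(W)$, so $n<1/\beta$.

Suppose that $\|y-z-tu\|<\rho$ for some $z\in\mathcal B$ and $t\in[\frac12,\frac32]$. Then $\|y-z_i-tu\|<3\rho$ for some $i$. Thus $u/s$ lies within $6\rho/s=30\theta$ of the span of $y-z_i$.

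A uniform unit vector lies within distance $\eta$ of a given line through the origin with probability at most $\eta^{d-1}$. Indeed, its projection onto the orthogonal hyperplane has a radially increasing density on the unit ball. For fixed $y$, our event therefore has probability at most $\beta^{-1}(30\theta)^{d-1}$.

It remains to account for the dependence between $X+u$ and $u$. Let $X'$ be uniform on $B(x_0,2/3)$ and independent of $u$. By (2), the law of $(X+u,u)$ is at most $\frac{d+2}{2}2^d\le8^{d-1}$ times the law of $(X',u)$. The required probability is thus at most $\beta^{-1}(240\theta)^{d-1}=\tau^{d-1}\le\tau$. ∎

### A.3 Proof of the lower bound in Theorem 1

By taking $c\le10^{-5}$, we may assume $\omega\le10^{-5}$. Apply Lemma 2 with $r=64\sqrt\omega$, $\theta=15\sqrt\omega$ and $\tau=1/10$. Outside a set of $\nu$-mass at most $0.3$,

$$
\nu(\{z\})\le(36000\sqrt\omega)^{d-1}\,\nu(B(z,r)).
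$$

Next, put $\gamma=10(d+2)(390\sqrt\omega)^d$ and $\mathcal H=\{z\in\mathcal Z:\nu(B(z,r))>\gamma\}$. A maximal subset of $\mathcal H$ with pairwise distances greater than $2r$ has fewer than $1/\gamma$ points. If $\mathcal C(X)\in\mathcal H$ and $\|\mathcal C(X)-X\|\le2\sqrt\omega$, then $X$ lies within $130\sqrt\omega$ of one of these points. Chebyshev's inequality and (2) give

$$
\nu(\mathcal H)\le\frac14+\frac1\gamma\cdot\frac{d+2}{2}(390\sqrt\omega)^d=0.3 .
$$

Hence codewords of total mass at least $0.4$ have individual mass at most $\gamma(36000\sqrt\omega)^{d-1}$. There must be at least $(c/\omega)^{d-1/2}$ of them, for an absolute constant $c>0$. ∎

### A.4 Proof of the lower bound in Theorem 2

Fix $0<\tau<10^{-4}$ and put $\theta_*=\sqrt{\omega/\tau}$. All smallness conditions on $\omega$ below depend only on $\tau$. Assume first that $\theta_*\le1/100$.

Choose radii $1=r_0>\dots>r_J$ with

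$$
r_{J-1}=\theta_*/\sqrt d,\qquad r_J=\theta_*^2/\sqrt d,\qquad
\theta_j:=r_{j+1}/r_j\in[\theta_*,\sqrt{\theta_*}].
$$

To obtain them, divide $\log(\sqrt d/\theta_*)$ into the fewest equal parts of length at most $\log(1/\theta_*)$, and append the last radius. Write

$$
\ell_j=\log(1/\theta_j),\qquad \ell=\sum_{j<J}\ell_j=\log(\tau\sqrt d/\omega).
$$

For small $\omega$, we have $\log(240/\tau)\le\tau\ell_j$ for every $j$.

For $z$ in the support of $\nu$, call the scale $j$ *good* if

$$
\log\frac{\nu(B(z,r_j))}{\nu(B(z,r_{j+1}))}\ge(1-\tau)(d-1)\ell_j .
$$

By Lemma 2, each scale fails to be good with $\nu$-probability at most $823\tau$. Markov's inequality shows that, with probability at least $1/2$, the lengths $\ell_j$ of the good scales sum to at least $(1-1646\tau)\ell$.

The logarithms on the left are nonnegative at every scale, and their sum is at most $-\log\nu(\{z\})$. So at least half of the mass of $\nu$ lies on codewords with

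$$
-\log\nu(\{z\})\ge(1-\tau)(1-1646\tau)(d-1)\ell .
$$

Counting these codewords gives

$$
\log(2|\mathcal Z|)\ge(1-\tau)(1-1646\tau)(d-1)\log\frac{\tau\sqrt d}{\omega}.
$$

Choose $\tau$ small in terms of $\varepsilon$, and then $\omega$ small in terms of $\tau$. ∎

## Appendix B: Proofs of the upper bounds

In this appendix, $\mathcal C$ denotes Algorithm 1 and $p_x$ is the density of $x+\sigma(x)Z$. Derivatives $\partial_e^2p_x$ are taken in $x$. Primes on $\sigma$ denote derivatives along $e$. Both choices of $Z$ below have smooth densities with enough decay to justify differentiating expectations of functions of linear growth.

### B.1 Making the codebook finite

**Lemma 3.** *Let $0<\omega\le1$ and $h\sqrt d\le1$. Suppose that $\mathcal C$ has variance at most $\omega/2$ on $B_1$, and that $f_{\mathcal C}$ is convex on $B_1$ for every Lipschitz convex $f$. Suppose also that*

$$
T:=\sup_{x\in B_1,\ \|e\|=1}\ \int_{\|y-x\|>1}3\|y-x\|\bigl(p_x(y)+|\partial_e^2p_x(y)|\bigr)\,dy\le\frac{\omega}{128d^3}.
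$$

*Then $N(d,\omega)\le m|B_4|h^{-d}+2d+1$.*

*Proof.* Rounding moves a point by at most $1$. An output outside $B_3$ therefore requires $\|Y-x\|>1$, and then has norm at most $3\|Y-x\|$. It follows that

$$
|g(z)|\le\|z\|\,\mathbf 1\{\|z\|>3\}\ \text{ for all }z
\quad\Longrightarrow\quad |g_{\mathcal C}|\le T,\quad|\partial_e^2g_{\mathcal C}|\le T . \tag{8}
$$

Put $\alpha=4dT$ and

$$
\widehat{\mathcal C}(x)=\mathcal C(x)\mathbf 1\{\|\mathcal C(x)\|\le3\},\qquad
\Delta(x)=x-(1-\alpha)\,\mathbb E\widehat{\mathcal C}(x).
$$

By (8), $\|\Delta(x)\|\le\alpha+T\le2\alpha$ and $\|\partial_e^2\Delta(x)\|\le T$. With $e_1,\dots,e_d$ the standard basis, define

$$
\mathcal C'(x)=
\begin{cases}
\widehat{\mathcal C}(x)&\text{with probability }1-\alpha,\\[2pt]
\pm4d\,e_i&\text{with probability }\dfrac{\alpha(1+\|x\|^2)}{4d}\pm\dfrac{\Delta_i(x)}{8d},\quad i=1,\dots,d,\\[6pt]
0&\text{with probability }\alpha(1-\|x\|^2)/2 .
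\end{cases}
$$

These probabilities are nonnegative and sum to one, and $\mathbb E\mathcal C'(x)=x$. The variance of $\mathcal C'$ is at most $\omega/2+16d^2\alpha\le\omega$. Each shifted grid has at most $|B_4|h^{-d}$ points in $B_3$, which gives the stated size.

Let $f$ be convex. After subtracting an affine function, we may assume $f\ge0=f(0)$. Put $S=\sum_{i,\pm}f(\pm4d\,e_i)$. The convex hull of these $2d$ points contains $B_4$, so $f\le S$ on $B_4$. Hence all subgradients of $f$ on $B_3$ have norm at most $S$.

The Lipschitz convex function $\tilde f(y)=\inf_{y'}\{f(y')+S\|y-y'\|\}$ thus agrees with $f$ on $B_3$ and satisfies $0\le\tilde f(y)\le S\|y\|$. Put $g=\tilde f\,\mathbf 1\{\|\cdot\|>3\}$ and $a_i=(f(4de_i)-f(-4de_i))/(8d)$. Then

$$
f_{\mathcal C'}(x)=(1-\alpha)\tilde f_{\mathcal C}(x)-(1-\alpha)g_{\mathcal C}(x)+\langle a,\Delta(x)\rangle+ST(1+\|x\|^2).
$$

The first term is convex. By (8) and $\|a\|\le S$, each of the next two has second directional derivative at least $-ST$. The last has second directional derivative $2ST$. Hence $f_{\mathcal C'}$ is convex. ∎

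### B.2 Proof of the upper bound in Theorem 2

Let $Z$ be standard Gaussian, $m=1$ and $U_1=0$. Set

$$
a=\frac{\omega}{8d},\qquad \sigma(x)^2=a(1+\|x\|^2),\qquad h=\frac a2 .
$$

The variance on $B_1$ is at most $2da+dh^2/4\le\omega/2$. Direct differentiation gives

$$
(\sigma')^2\le a,\qquad a^2/\sigma^2\le\sigma\sigma''\le a . \tag{9}
$$

Let $f$ be Lipschitz and convex, and let $F(y)$ be the expected value of $f$ after stochastically rounding $y$. Treating $\sigma$ as a free variable, put

$$
G(x,\sigma)=\mathbb EF(x+\sigma Z),\qquad H(x,\sigma)=\mathbb Ef(x+\sigma Z),\qquad R=G-H .
$$

Then $f_{\mathcal C}(x)=G(x,\sigma(x))$. The function $H$ is jointly convex, and $F\ge f$ by Jensen's inequality.

**Step 1) Bound the curvature lost in rounding.** Let $p^{(t)}$ be the density of $x+te+(\sigma+bt)Z$. Write $z=(y-x)/\sigma$ and $W=\langle z,e\rangle+b(\|z\|^2-d)$. Differentiating twice at $t=0$ gives

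$$
\sigma^2\,\frac{\ddot p}{p}
=W^2-bW-1-3b\langle z,e\rangle-2b^2\|z\|^2
=(W-2b)^2+b^2\|z\|^2-1-(3d+4)b^2 . \tag{10}
$$

For $b=\sigma'$, this is at least $-2$ by (9). We integrate against $F-f\ge0$ and use the joint convexity of $H$. The chain rule then yields

$$
\partial_e^2f_{\mathcal C}(x)\ge-\frac{2R}{\sigma^2}+\sigma''\,\partial_\sigma G . \tag{11}
$$

**Step 2) Bound the curvature gained from the noise.** A centered scalar variable $\xi\in[-h,h]$ satisfies

$$
\mathbb E\chi(\xi)\le\tfrac12\chi(h)+\tfrac12\chi(-h)\le\mathbb E\chi(\sqrt2\,hZ_1)
$$

for every convex $\chi$. The second inequality uses $\sqrt2\,\mathbb E|Z_1|\ge1$. Applying this bound one coordinate at a time gives $F(y)\le\mathbb Ef(y+\sqrt2\,hZ)$. Therefore

$$
R\le G(x,\sigma)-G\bigl(x,\sqrt{\sigma^2-2h^2}\bigr).
$$

Along each coordinate, $F$ is the piecewise linear interpolant of a convex function. Its distributional Laplacian $\Delta F$ is thus a nonnegative measure. Let $\phi_v$ be the centered Gaussian density with covariance $v\mathbf I$. For $v\in[\sigma^2-2h^2,\sigma^2]$, we have

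$$
\phi_v\le(1-2h^2/\sigma^2)^{-d/2}\phi_{\sigma^2}\le2\phi_{\sigma^2},
$$

because $dh^2/\sigma^2\le1/32$. The heat equation now gives

$$
R\le\frac12\int_{\sigma^2-2h^2}^{\sigma^2}(\phi_v*\Delta F)(x)\,dv
\le2h^2(\phi_{\sigma^2}*\Delta F)(x)=\frac{a^2}{2\sigma}\,\partial_\sigma G .
$$

Together with (9) and (11), this proves that $f_{\mathcal C}$ is convex.

**Step 3) Truncate and count.** In this step $K$ denotes absolute constants. By (9) and (10),

$$
|\partial_e^2p_x|\le K\sigma^{-2}(d+\|z\|^2)^2p_x .
$$

The condition $\|y-x\|>1$ forces $\|z\|^2>4d/\omega$. Since $\Pr(\|Z\|^2>t)\le2^{d/2}\exp(-t/4)$, the Cauchy–Schwarz inequality gives

$$
T\le K\,\frac{d^3}{\omega}\,2^{d/4}\exp\Bigl(-\frac{d}{2\omega}\Bigr).
$$

This is at most $\omega/(128d^3)$ for all $d$ once $\omega$ is below an absolute constant. Lemma 3 then yields

$$
N(d,\omega)\le(272\sqrt d/\omega)^d+2d+1 .
$$

The remaining values of $\omega$ follow because $N(d,\omega)$ is nonincreasing in $\omega$. ∎

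### B.3 The dither table

From now on $d\ge6$ is fixed, and $K$ denotes constants that depend only on $d$. We use three known results. Here $\mathcal N(\epsilon)$ denotes a covering number in the uniform norm, and $0<\epsilon\le1$.

- The convex, $1$-Lipschitz functions bounded by $1$ on a fixed cube in $\mathbb R^n$ satisfy $\log\mathcal N(\epsilon)=O(\epsilon^{-n/2})$ (Bronshtein, 1976).
- The unit ball of $C^3([0,1]^d)$ satisfies $\log\mathcal N(\epsilon)=O(\epsilon^{-d/3})$ (Kolmogorov and Tikhomirov, 1959).
- Let $\mu_m$ be the empirical measure of $m$ independent samples from $\mu$. Let $\mathcal G$ be a class of continuous functions bounded by $1$ that contains $0$. Symmetrization and Dudley's entropy bound, in the truncated form of Srebro et al. (2010), give, for every $0<\epsilon_0\le1$,

$$
\mathbb E\sup_{g\in\mathcal G}|(\mu_m-\mu)g|\le K\Bigl(\epsilon_0+\frac1{\sqrt m}\int_{\epsilon_0}^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\Bigr). \tag{12}
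$$

**Lemma 4.** *For every $m$ there are $U_1,\dots,U_m\in[0,1)^d$ with the following property. For every smooth convex $f\ge0$, every unit vector $e$, and every $w$ with $\|w\|_{C^3([0,1]^d)}\le1$,*

$$
\Bigl|\frac1m\sum_{j=1}^m(fw)(U_j)-\int_{[0,1]^d}fw\Bigr|
\le K\int_{B_{3d}}\bigl(\partial_e^2f+m^{-2/(d-1)}f\bigr).
$$

*Proof.* Put $\ell=\sqrt d$, and let $\mu$ be uniform on $[0,1]^d$. Let $\mathcal G$ consist of the functions $y\mapsto w(y)g(Ay)$, where

- $\|w\|_{C^3}\le1$;
- $A$ is a $(d-1)\times d$ matrix with orthonormal rows;
- $g$ is convex, $1$-Lipschitz and bounded by $1$ on $[-\ell,\ell]^{d-1}$.

Covering $w$, $A$ and $g$ separately gives $\log\mathcal N(\epsilon)\le K\epsilon^{-(d-1)/2}$. Since $(d-1)/4>1$, inequality (12) with $\epsilon_0=m^{-2/(d-1)}$ shows that some sample satisfies

$$
\sup_{g\in\mathcal G}|(\mu_m-\mu)g|\le Km^{-2/(d-1)} . \tag{13}
$$

Fix this sample. Let $P$ project onto $e^\perp$, and put $f_s(y)=f(Py+se)$. Define the chord and the second difference

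$$
\bar f(y)=\frac{\ell+\langle y,e\rangle}{2\ell}f_\ell(y)+\frac{\ell-\langle y,e\rangle}{2\ell}f_{-\ell}(y),
\qquad \Gamma=f_\ell+f_{-\ell}-2f_0 .
$$

On each line parallel to $e$, the gap $\bar f-f$ is concave and vanishes where $\langle y,e\rangle=\pm\ell$. Between these points it is at most twice its midpoint value. Thus $0\le\bar f-f\le\Gamma$ on the cube, and

$$
|(\mu_m-\mu)(fw)|\le|(\mu_m-\mu)(\bar fw)|+|(\mu_m-\mu)\Gamma|+2\mu\Gamma .
$$

By Jensen's inequality, $\sup_{B_{2d}}f\le K\int_{B_{3d}}f$. Convexity gives the same bound for the Lipschitz constant of $f$ on $B_d$. Hence $\bar fw$ and $\Gamma$ are linear combinations of at most three members of $\mathcal G$, with coefficients bounded by $K\int_{B_{3d}}f$. Inequality (13) controls the first two terms.

Finally, $\Gamma(y)=\int_{-\ell}^{\ell}(\ell-|s|)\,\partial_e^2f(Py+se)\,ds$. Fubini's theorem gives $\mu\Gamma\le K\int_{B_{3d}}\partial_e^2f$. ∎

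### B.4 Proof of the upper bound in Theorem 1

Use the table from Lemma 4, and let $Z$ have the density $\varphi(z)\propto(1+\|z\|^2)^{-(d+1)}$. For $\sigma_0,\gamma\in(0,1]$, set

$$
b=\frac1{4d},\qquad \sigma(x)=\sigma_0\Bigl(1+\frac b2\|x\|^2\Bigr),\qquad h=\gamma\sigma_0 .
$$

In Steps 1–3, the constants $K$ do not depend on $\sigma_0$, $\gamma$ or $m$.

**Step 1) Write the objective as a cubature.** Let $\xi$ be independent of $Z$, with density $h^{-d}\prod_i(1-|y_i|/h)_+$. Let $q_x$ be the density of $x+\sigma(x)Z+\xi$. Stochastic rounding sends $y$ to a grid point $z$ with probability $\prod_i(1-|z_i-y_i|/h)_+$. Hence

$$
f_{\mathcal C}(x)=\frac{h^d}{m}\sum_{n\in\mathbb Z^d}\sum_{j=1}^m(fq_x)\bigl(h(n+U_j)\bigr). \tag{14}
$$

By mollification, it suffices to treat smooth Lipschitz convex $f$ with bounded Hessian. Fix $x\in B_1$ and $e$. Since $\mathcal C$ is unbiased, subtracting the tangent plane at $x$ does not change $\partial_e^2f_{\mathcal C}(x)$. We therefore assume $f\ge0=f(x)$. Put

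$$
w=\partial_e^2q_x,\qquad
\Phi(y)=\sigma_0^{-d}\varphi\Bigl(\frac{y-x}{\sigma_0}\Bigr),\qquad
\Psi(y)=\Bigl(1+\frac{\|y-x\|^2}{\sigma_0^2}\Bigr)\Phi(y),
$$

where $q_x$ is differentiated in $x$.

The weights $\Phi$ and $\Psi$ change by a factor of at most $K$ when $y$ moves by at most $3d\sigma_0$, or when $\sigma_0$ is replaced by $\sigma(x)\in[\sigma_0,2\sigma_0]$. The derivatives of $\varphi$ of order $k\le5$ are bounded by $K(1+\|z\|)^{-k}\varphi(z)$. Since $|\sigma'|\le b\sigma_0$ and $\sigma''=b\sigma_0$, it follows that

$$
|\partial_y^\alpha w(y)|\le K\sigma_0^{-2-|\alpha|}\,\Phi(y)\qquad\text{for }|\alpha|\le3 . \tag{15}
$$

**Step 2) Bound the exact integral from below.** Evaluating the derivatives of $f$ at $x+\sigma Z+\xi$, we have

$$
\int fw=\mathbb E\bigl[(e+\sigma'Z)^\top\nabla^2f\,(e+\sigma'Z)\bigr]+\sigma''\,\mathbb E\langle Z,\nabla f\rangle .
$$

Because $\nabla^2f\succeq0$, the first term is at least $\frac12\mathbb E[\partial_e^2f]-b^2\sigma_0^2\,\mathbb E[\|Z\|^2\Delta f]$.

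For the second term, integrate by parts using the identity

$$
z\varphi(z)=-\frac1{2d}\nabla\bigl[(1+\|z\|^2)\varphi(z)\bigr]. \tag{16}
$$

That term equals $\frac{\sigma\sigma''}{2d}\mathbb E[(1+\|Z\|^2)\Delta f]$, and $\frac{\sigma\sigma''}{2d}\ge2b^2\sigma_0^2$. Adding the two estimates and using the comparability of the weights gives

$$
\int fw\ge\frac1K\Bigl(\int\partial_e^2f\,\Phi+\sigma_0^2\int\Delta f\,\Psi\Bigr).
$$

Convexity and $f(x)=0$ imply $f(y)\le\langle y-x,\nabla f(y)\rangle$. A second use of (16) yields $\int f\Phi\le\frac{\sigma_0^2}{2d}\int\Delta f\,\Psi$. Therefore

$$
\int fw\ge\frac1K\int(\partial_e^2f+f)\,\Phi . \tag{17}
$$

**Step 3) Bound the cubature error.** Differentiate (14) twice, and apply Lemma 4 on each rescaled cell $h(n+[0,1]^d)$. By (15), the error on this cell is at most

$$
K\sigma_0^{-2}\,\Phi(hn)\int_{B(hn,3dh)}\bigl(h^2\partial_e^2f+m^{-2/(d-1)}f\bigr).
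$$

These balls overlap at most $K$ times, and $\Phi$ varies by a factor of at most $K$ on each. Summing over $n$ gives

$$
\Bigl|\partial_e^2f_{\mathcal C}(x)-\int fw\Bigr|
\le K\gamma^2\int\partial_e^2f\,\Phi+K\sigma_0^{-2}m^{-2/(d-1)}\int f\,\Phi . \tag{18}
$$

**Step 4) Choose the parameters.** Take $\gamma$ small and $m=\lceil M\sigma_0^{-(d-1)}\rceil$ with $M$ large, where $\gamma$ and $M$ depend only on $d$. The right side of (18) is then at most the right side of (17). Hence $f_{\mathcal C}$ is convex on $B_1$.

The variance is at most $K\sigma_0^2$. Choose $\sigma_0$ to be a small multiple of $\sqrt\omega$, depending only on $d$, so that the variance is at most $\omega/2$. Since $\mathbb E\|Z\|^5<\infty$ and $|\partial_e^2p_x|\le K\sigma_0^{-2}\Phi$,

$$
T\le K\sigma_0^{-2}\,\mathbb E\bigl[(\sigma_0\|Z\|)^5\bigr]\le K\omega^{3/2}.
$$

Lemma 3 therefore applies for all sufficiently small $\omega$, and gives

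$$
N(d,\omega)\le m|B_4|h^{-d}+2d+1\le K\sigma_0^{-(2d-1)}\le K_d\,\omega^{-(d-1/2)} .
$$

The remaining values of $\omega\le1$ follow by monotonicity. ∎
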